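# Counterfactual Estimation under Composite Treatments via Adaptive Interpolation: Sharp Subexponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ treatments are assigned along a causal DAG, each may have good overlap while their combination has exponentially poor overlap. The generalization bound of Mondal, Majumder and Chaoji for this setting needs an augmentation budget exponential in $K$, and it assumes that imputed outcomes are unbiased. We prove a bound that has no distributional mismatch term, uses at most one synthetic point per observation, and allows biased imputation.

Its core is a transfer inequality. If outcomes have interactions of order at most $d$, moving from the observational to the interventional distribution inflates squared error by at most $\exp(O(d\sqrt K))$, on every DAG. For binary treatments, fixed $d$ and fixed overlap, the minimax sample complexity over DAGs with $N$ edges is
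$$\exp\Theta\big(\log K+\min\{\sqrt K,\;N^{1/3}\}\big).$$
We also determine the dependence on overlap and, for additive outcomes, the exact constant in front of $\sqrt K$. The lower bounds hold for every estimator, even one that knows the propensities.

## 1 Introduction

Drug regimens and marketing campaigns are built from many decisions, each influenced by earlier ones. To learn the effect of a whole combination from observational records, one must predict outcomes at combinations that the records almost never contain.

Mondal, Majumder and Chaoji [1] study this problem with a known treatment DAG. They measure accuracy under the distribution in which the treatments are independent of each other and of the covariates. Their assumptions are local: treatment $j$ has a selection bias ratio $M_j$ given its parents. The joint ratio can be as large as $\prod_jM_j$. We ask whether this product must be paid when the outcome has only low-order interactions, as in their synthetic benchmarks. It need not be, although the cost is in general superpolynomial.

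### 1.1 Related Work and Existing Gaps

**Augmentation methods.** Single-cause perturbation [2] and PACE [1] add imputed samples one treatment at a time. The bound in [1, Theorem 3.3] starts from $n_0$ observations and adds $m_j\ge(M_j-1)n_{j-1}$ points at step $j$, where $n_{j-1}$ is the current size. The final dataset therefore has at least $n_0\prod_jM_j$ rows. For a loss bounded by $C$, the bound retains a mismatch term $2C\sum_j(1+m_j/n_{j-1})^{-1}$. By the AM–GM inequality, reducing this term to $\varepsilon$ takes at least $n_0(2CK/\varepsilon)^K$ rows. Imputation is assumed unbiased, so the cost of learning outcomes at rare combinations does not appear.

**Balancing and doubly robust methods.** Recent balancing bounds for multiple treatments contain $2^K$ and inverse probabilities of treatment patterns [3]. Kramer, Kennedy and Opper [4] estimate sparse vectors of mean potential outcomes, with guarantees that involve the errors of nuisance estimates. Agniel et al. [5] avoid joint positivity by changing the estimand.

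**Transfer inequalities.** Stone's norm comparisons for additive and interaction models [6] assume bounds on the joint density. Kalavasis, Zadik and Zampetakis [7] transfer the squared error of degree-$d$ polynomials from $P$ to a log-concave $Q$ at a cost proportional to $\|dP/dQ\|_\infty^{2d}$. Their Boolean version requires small influences. Under local overlap, the joint ratios in both directions can be exponential in $K$.

We know of no earlier subexponential guarantee for arbitrary DAGs under local overlap, even for additive outcomes.

### 1.2 Our Approach and Contributions

We express a low-order function at an arbitrary treatment vector through its values at vectors that follow the assignment mechanism outside a few short blocks. Overlap is then paid only on those blocks.

**Contributions.**

- We prove a DAG-aware transfer inequality for discrete or continuous treatments (Theorem 3.3). For fixed $d$, it replaces the sum of the local log-ratios by the square root of that sum.
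- We deduce a generalization bound that is uniform over predictors and accounts for imputation bias (Theorem 3.4).
- We prove minimax lower bounds that match the exponent up to constants for every fixed $d$, jointly in the number of treatments, the number of edges and the overlap (Theorem 4.1).
- For additive outcomes we find the exact leading constant (Theorem 4.2).

## 2 Problem Setup

We observe i.i.d. copies of $(X,T,Y)$, with $T=(T_1,\dots,T_K)$ and $Y\in[0,1]$. All spaces are standard Borel, and densities are taken with respect to fixed $\sigma$-finite measures.

**Causal structure.** The treatments are numbered in a topological order of a DAG $G$, and
$$p(t\mid x)=\prod_{j=1}^Kp_j(t_j\mid x,t_{\mathrm{pa}(j)}).$$
Let $\mathrm{ch}(j)$ be the children of $j$ and $q_j$ the marginal density of $T_j$. We call $c=(x,t_{\mathrm{pa}(j)})$ a *context*. The selection bias ratio of [1] is $M_j=\sup_{t_j,c}q_j(t_j)/p_j(t_j\mid c)$.

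**Assumptions.**

**Assumption 2.1** (Identification). Unconfoundedness and SUTVA hold, so that $\mu(x,t):=\mathbb E[Y\mid X=x,T=t]$ equals $\mathbb E[Y(t)\mid X=x]$.

**Assumption 2.2** (Local Overlap). There are finite $\lambda_j\ge0$ with $p_j(t_j\mid c)\le e^{\lambda_j}p_j(t_j\mid c')$ for all $t_j,c,c'$.

Since $q_j$ is a mixture over contexts, $M_j\le e^{\lambda_j}$. For binary treatments with propensities in $[\eta,1-\eta]$, the assumption holds with every $\lambda_j$ equal to
$$\lambda:=\log\frac{1-\eta}{\eta}.$$
It also holds for continuous treatments whose conditional densities are bounded above and away from zero.

A function has *order $d$* if it equals $\sum_{|S|\le d}g_S(x,t_S)$ for bounded measurable $g_S$. Its dependence on $x$ is unrestricted.

**Assumption 2.3** (Interaction Order). $\mu$ has order $d$, where $1\le d\le K$. For $d=K$ this is no restriction.

**Learning objective.** Let $P$ be the law of $(X,T)$ and $Q=P_X\otimes q_1\otimes\dots\otimes q_K$. Write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the $L^2$ norms.

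We consider losses $\mathcal L(y,a)$ that are affine in $y$ and satisfy $|\mathcal L|\le C$. This covers every bounded loss for binary outcomes, after linear extension to $[0,1]$. It also covers squared loss, up to a term that does not involve the prediction. The interventional risk is then
$$R(f)=\mathbb E_Q\,\mathcal L\big(\mu(X,T),f(X,T)\big).$$

**Why low order does not make the problem easy.** Observational data control the error $\|\hat\mu-\mu\|_P$, whereas the risk depends on $\|\hat\mu-\mu\|_Q$. Later treatments react to earlier ones and can cancel their contribution to the error. A function with few parameters may thus be large under $Q$ and almost zero under $P$.

## 3 Alignment via Adaptive Interpolation

### 3.1 Intuition of the Proposed Solution

The following example is heuristic; Appendix H gives a rigorous version. Take $t_j\in\{\pm1\}$ and
$$g(t)=a_0+\sum_je^{-j/w}t_j.$$
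Suppose each treatment pushes the running sum toward zero with probability $1-\eta$. The weights change little over $w$ steps, so later treatments can repair a deviation unless roughly $w$ draws go the wrong way. Hence $\mathbb E_Pg^2$ is about $e^{-2K/w}+e^{-\Theta(w)}$, which is $e^{-\Theta(\sqrt K)}$ at $w=\sqrt K$. We show that no mechanism cancels more effectively than this.

### 3.2 Key Idea

Group the treatments into $B$ consecutive blocks and freeze the randomness of the mechanism. Block $b$ then has a prescribed value, which is a function of the earlier blocks.

Formally, take sets $V_1,\dots,V_B$ and arbitrary maps $\pi_b:V_1\times\dots\times V_{b-1}\to V_b$. A word $z\in\prod_bV_b$ *departs* at $b$ if $z_b\ne\pi_b(z_{<b})$.

**Lemma 3.1** (Adaptive Interpolation). *Let $F$ map $\prod_bV_b$ to a normed space and be a sum of functions of at most $d$ coordinates each. If $\|F(z)\|\le M$ for every word $z$ with at most $d$ departures, then*
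$$\|F(y)\|\le3^{(d+1)B}M\qquad\text{for every word }y$$
*(proof in Appendix C).*

Ordinary interpolation around a fixed point does not give this, because one departure may change every later prescription.

**The overlap–interpolation trade-off.** If every $\lambda_j=\lambda$, departing in $d$ blocks costs a density ratio of $e^{d\lambda K/B}$. Interpolation costs $e^{O(dB)}$. The two costs balance at $B\approx\sqrt{\lambda K}$.

### 3.3 DAG-Aware Transfer Inequality

A treatment with few children is cheap to change directly. Lemma 3.1 is needed only for the remaining set $H$.

**Definition 3.2** (DAG-Aware Overlap Exponent). With an empty maximum read as zero, let
$$\Gamma^G=\min_{H\subseteq[K]}\Bigg\{5\sqrt{\sum_{j\in H}\lambda_j}+\max_{j\notin H}\sum_{i\in\{j\}\cup\mathrm{ch}(j)}\lambda_i\Bigg\},$$
$$\Lambda=\min\Bigg\{\prod_jM_j,\ \ \Big(\frac Kd\Big)^{2d}\exp\Big(d\big(\Gamma^G+\max_j\lambda_j+8\big)\Big)\Bigg\}.$$

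**Theorem 3.3** (Transfer Inequality). *Under Assumption 2.2, every $g$ of order $d$ satisfies*
$$\|g\|_Q^2\le\Lambda\,\|g\|_P^2.$$
*If $G$ has at most $N$ edges and all $\lambda_j\le\lambda$, then*
$$\Gamma^G\le\lambda+6\min\big\{\sqrt{K\lambda},\ (N\lambda^2)^{1/3}\big\}\tag{1}$$
*(proof in Appendix D).*

For fixed $d$ and $\lambda$, this gives the following factors. In each case $\prod_jM_j$ can be $e^{\Theta(K)}$.

| Treatment DAG | Bound on $\Lambda$ |
|---|---|
| Chain, star, or bounded out-degree | $O(K^{2d})$ |
| $O(K)$ edges, for example bounded in-degree | $\exp O(K^{1/3})$ |
| Arbitrary | $\exp O(\sqrt K)$ |

### 3.4 One-Pass De-confounding Procedure

Given Theorem 3.3, ordinary pseudo-labeling suffices. Split the observations as $n_0=n+m$.

1. **Fit an imputer.** From the first $n$ observations, fit a function $\hat\mu$ of order $d$ with values in $[0,1]$.
2. **Draw treatments.** For each of the other $m$ covariates $x_i$, independently draw $t_i\sim\prod_jq_j$.
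3. **Impute outcomes.** Set $\hat y_i=\hat\mu(x_i,t_i)$.
4. **Train.** Select $\hat f$ from a class $\mathcal F$ using $\widehat R(f)=\frac1m\sum_i\mathcal L(\hat y_i,f(x_i,t_i))$.

As in the analysis of [1], the target marginals are taken as given. The procedure uses neither the DAG nor the propensities. The final predictor need not have low order.

### 3.5 Sample Complexity

Take $\mathcal F$ countable to avoid measurability questions. Given $\hat\mu$, let $\mathfrak R_m$ be the Rademacher complexity under $Q$ of the class $\{\mathcal L(\hat\mu,f):f\in\mathcal F\}$. For finite $\mathcal F$ it is at most $C\sqrt{2\log|\mathcal F|/m}$.

**Theorem 3.4** (Generalization Bound). *Under Assumptions 2.1–2.3, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\widehat R(f)+\underbrace{2C\sqrt\Lambda\,\|\hat\mu-\mu\|_P}_{\text{imputation}}+\underbrace{2\mathfrak R_m+C\sqrt{\frac{2\log(2/\delta)}m}}_{\text{sampling}}.\tag{2}$$
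*Suppose further that $\hat\mu$ is the least-squares fit over a finite class $\mathcal H$ of $[0,1]$-valued functions of order $d$, one of which is uniformly within $1/n$ of $\mu$. Then on the same event,*
$$\|\hat\mu-\mu\|_P^2\le\frac{35\log(2|\mathcal H|/\delta)}n\tag{3}$$
*(proof in Appendix E).*

For finite classes, a gap of $\varepsilon$ therefore needs
$$n=O\big(C^2\Lambda\log(2|\mathcal H|/\delta)/\varepsilon^2\big),\qquad m=O\big(C^2\log(2|\mathcal F|/\delta)/\varepsilon^2\big).$$
The augmentation budget $m$ does not involve the selection bias ratios.

The sampling term is stated in terms of independent covariates. The corresponding term in [1] counts resampled rows as independent and is derived for a fixed predictor; we do not use that argument.

## 4 Optimality

Consider *binary designs*: $X$ is uniform on $\{\pm1\}$, $T\in\{\pm1\}^K$, the DAG has at most $N$ edges, and all propensities lie in $[\eta,1-\eta]$. The outcome is binary, and $\mu$ is any $[0,1]$-valued function of order $d$.

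Let $n^*(\varepsilon)$ be the least $n$ such that every binary design admits an estimator from $n$ observations with
$$\sup_\mu\mathbb E\|\hat f-\mu\|_Q^2\le\varepsilon.$$
The left side is the worst-case excess interventional risk under squared loss. The estimator may know the design and may generate any amount of synthetic data.

**How do the number of treatments, the edges and the overlap enter?** Put
$$\Psi(K,N)=\lambda+\log K+\min\big\{\sqrt{K\lambda},\ (N\lambda^2)^{1/3}\big\}.$$

**Theorem 4.1** (Minimax Sample Complexity). *There are universal constants $c_1,c_2,\varepsilon_0>0$ such that, for all $\eta\le1/4$, $1\le d\le K$, $N\ge0$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{c_1}\varepsilon\exp\big(c_1d\,\Psi(K/d,N/d)\big)\ \le\ n^*(\varepsilon)\ \le\ \frac1\varepsilon\exp\big(c_2d\,\Psi(K,N)\big)$$
*(proof in Appendices F and G).*

We have $d\,\Psi(K/d,N/d)\ge\Psi(K,N)$, so the exponent is $\Theta(\Psi(K,N))$ for every fixed $d$. In particular, no method has sample complexity polynomial in $K$, even for additive outcomes on DAGs with $O(K)$ edges. At $d=K$, the theorem shows that unrestricted outcomes require exponentially many samples.

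**What is the constant in the exponent?** Define
$$\gamma=\int_0^\lambda\log\frac{\cosh(\lambda/2)}{\cosh(v-\lambda/2)}\,\frac{dv}v.$$

**Theorem 4.2** (Exact Exponent for Additive Outcomes). *Fix $\eta\in(0,1/2)$, let $d=1$, and allow any DAG. There is $\varepsilon_\eta>0$ such that, as $K\to\infty$ and uniformly in $\varepsilon\le\varepsilon_\eta$,*
$$n^*(\varepsilon)=\frac1\varepsilon\exp\Big(2\sqrt{\gamma K}+O_\eta(K^{1/4})\Big).$$
*The largest ratio $\|g\|_Q^2/\|g\|_P^2$ over binary designs and nonzero $g$ of order one is likewise $\exp(2\sqrt{\gamma K}+O_\eta(K^{1/4}))$ (proof in Appendix H).*

**Would the one-sided ratios $M_j$ suffice?** For general treatments they would not, which is why we impose Assumption 2.2.

**Proposition 4.3.** *For every $M>2$ and every $K$, there are finitely valued treatments with all $M_j\le M$, and a nonzero $g$ of order one, such that $\|g\|_Q^2\ge(M/2)^{K-1}\|g\|_P^2$ (proof in Appendix I).*

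## 5 Conclusion

For outcomes of fixed interaction order, local selection biases do not multiply. Their worst-case cost is $\exp\Theta(\sqrt K)$, and it falls to $\exp\Theta(K^{1/3})$ on DAGs with linearly many edges. A single imputation pass attains these exponents, and no estimator improves on them.

**Limitations and future work.** When $d$ grows, the exponents in Theorem 4.1 differ by a factor of up to $O(\sqrt d)$, and we have not closed this gap. The exact constant is proved only for $d=1$. The lower bounds concern the worst DAG with a given number of edges, so a particular DAG may be easier. The subexponential guarantee needs two-sided local overlap and low interaction order, neither of which is assumed in [1, Theorem 3.3]. Section 4 shows that neither can be dropped.

# APPENDIX

## A Notation

| Symbol | Description |
|---|---|
| $P$, $Q$ | Observational and interventional laws of $(X,T)$ |
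| $K$, $N$, $d$ | Number of treatments, bound on edges, interaction order |
| $\lambda_j$ | Local log-ratio in Assumption 2.2 |
| $\eta$, $\lambda$ | Binary overlap level and its log-odds |
| $\Gamma^G$, $\Lambda$ | Overlap exponent and transfer factor |
| $U$ | Uniform law on $\{\pm1\}^K$ |

A law on $\{\pm1\}^K$ is *admissible* if it factorizes over a DAG with at most $N$ edges, with all propensities in $[\eta,1-\eta]$.

## B Extended Related Work

**Pseudo-labeling.** Labeling target points with a model fitted on source data is standard; see [8]. The new part of Theorem 3.4 is the factor $\Lambda$.

**Weak random sources.** Binary mechanisms with local overlap are Santha–Vazirani sources [9]. Klivans and Meka [10] control polynomials under the stronger condition that each bit stays random given *all* the others. Step 1 of Appendix D uses the same principle for treatments with few children.

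**Interpolation.** For binary words, the fact that the values in Lemma 3.1 determine $F$ follows from the theory of order shattering [11]. What we need and prove is the quantitative bound.

**Hard designs.** The mechanism in Appendix H is a weighted form of Efron's biased coin [12]. Using redundant, decaying weights to repair earlier errors is the idea behind beta-encoders [13]. Hadamard codes, binomial amplification and Le Cam's two-point method are standard tools.

## C Derivation of Lemma 3.1

A *state* is a triple $(y,S,u)$. Here $y$ is a word, $S\subseteq[B]$ has size $k\le d+1$, and $u\in\prod_{s\in S}V_s$. For $I\subseteq S$, let $y^I$ be $y$ with $y_s$ replaced by $u_s$ for $s\in I$. The *value* of the state is the mixed difference
$$D(y,S,u)=\sum_{I\subseteq S}(-1)^{|I|}F(y^I).$$

Let $s_*=\min S$, with $s_*=B+1$ if $S$ is empty. For $1\le i\le d+1-k$, let $a_i$ be the position of the $i$-th departure of $y$ if that departure exists and precedes $s_*$. Otherwise let $a_i=s_*$. Put
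$$\sigma=\sum_{i=1}^{d+1-k}a_i+\sum_{s\in S}s,\qquad\text{so that}\qquad d+1\le\sigma\le\sigma_*:=(d+1)(B+1).$$
We claim that every state satisfies
$$\|D(y,S,u)\|\le\Phi:=3^{\sigma_*-\sigma}(2/3)^kM.$$
The lemma follows by taking $S=\emptyset$. We use downward induction on the bounded integer $2\sigma+k$.

**Case 1: $k=d+1$.** Each summand of $F$ ignores some coordinate of $S$, so $D=0$.

**Case 2: $k=0$ and $a_{d+1}=B+1$.** The word has at most $d$ departures, so $\|D\|\le M\le\Phi$.

**Case 3: $k\le d$ and $b:=a_{d+1-k}<s_*$.** Let $y'$ be $y$ with $y_b$ replaced by $\pi_b(y_{<b})$. Extend $u$ to $u'$ by setting $u'_b=y'_b$. Then
$$D(y,S,u)=D(y',S,u)+D(y,S\cup\{b\},u').$$
In the first state on the right, the departures before $b$ are unchanged and $b$ is not a departure. So $k$ is unchanged and $\sigma$ increases by at least one. In the second, $b$ moves from the list $(a_i)$ into $S$. So $\sigma$ is unchanged and $k$ increases by one. By induction, $\|D\|\le\frac13\Phi+\frac23\Phi=\Phi$.

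**Case 4: $1\le k\le d$ and $a_{d+1-k}=s_*$.** With $S'=S\setminus\{s_*\}$,
$$D(y,S,u)=D(y,S',u_{S'})-D(y^{\{s_*\}},S',u_{S'}).$$
Both words agree with $y$ before $s_*$, where $y$ has at most $d-k$ departures. Each therefore has at most $d+1-k$ departures up to and including $s_*$. In both new states, $a'_i\ge a_i$ for $i\le d+1-k$, and $a'_{d+2-k}\ge s_*+1$.

Thus $\sigma$ increases by at least one while $k$ decreases by one, so $2\sigma+k$ increases. By induction, $\|D\|\le2\cdot\frac13\cdot\frac32\,\Phi=\Phi$. ∎

## D Derivation of Theorem 3.3

The factor $\prod_jM_j$ bounds $dQ/dP$. For the other factor, fix $x$ and $H$. We prove the inequality conditionally on $X=x$, omit $x$ from the notation, and integrate at the end.

Let $\mathcal C_j$ be the set of mixtures of the densities $p_j(\cdot\mid c)$. It contains $q_j$. By Assumption 2.2, any two of its members are within a factor $e^{\lambda_j}$ of each other pointwise. Put
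$$L=[K]\setminus H,\qquad\rho=\max_{j\in L}\sum_{i\in\{j\}\cup\mathrm{ch}(j)}\lambda_i,\qquad\Sigma=\sum_{j\in H}\lambda_j.$$

**Step 1: treatments outside $H$.** Let $T\sim p(\cdot\mid x)$ and $T^*\sim\prod_jq_j$ be independent. Let $T^A$ take the coordinates in $A$ from $T^*$ and the rest from $T$. Möbius inversion gives
$$g(T^L)=\sum_{S\subseteq L}\ \sum_{A\subseteq S}(-1)^{|S\setminus A|}g(T^A).$$
The inner sum vanishes when $|S|>d$. At most $\sum_{k\le d}2^k\binom Kk\le(2eK/d)^d$ terms remain, and each has $|A|\le d$.

The density of $T^A$ at $t$ is
$$\prod_{j\in A}q_j(t_j)\int p(t'_A,t_{-A})\,dt'_A.$$
We compare it with $p(t)$ factor by factor.

- In the integrand, a factor with $j\in\mathrm{ch}(A)\setminus A$ is at most $e^{\lambda_j}$ times its value at $t$.
- The other factors with $j\notin A$ equal their values at $t$.
- After these are taken outside the integral, the factors with $j\in A$ integrate to one.
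- For $j\in A$, we have $q_j(t_j)\le e^{\lambda_j}p_j(t_j\mid t_{\mathrm{pa}(j)})$.

So the density is at most $e^{d\rho}p(t)$. Minkowski's inequality gives
$$\mathbb E\,g(T_H,T_L^*)^2\le(2eK/d)^{2d}e^{d\rho}\,\mathbb E\,g(T)^2.\tag{4}$$

**Step 2: treatments in $H$.** Fix the value of $T^*_L$, so that $g$ is a function of order $d$ of $t_H$. Let $\nu$ be the law of $T_H$. Under $\nu$, the conditional density of coordinate $j$ given the earlier coordinates in $H$ belongs to $\mathcal C_j$. If $\Sigma=0$, then $\nu=\bigotimes_{j\in H}q_j$ and this step is unnecessary.

Otherwise, let $B_0=\lceil\sqrt\Sigma/2\rceil$. Place $j\in H$ in the block numbered
$$\max\Big\{1,\ \Big\lceil\frac{B_0}{\Sigma}\sum_{i\in H,\,i\le j}\lambda_i\Big\rceil\Big\},$$
and discard empty blocks. This gives $B\le B_0$ consecutive blocks. In each, the sum of the $\lambda_j$ is at most
$$W:=2\sqrt\Sigma+\max_j\lambda_j.$$
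Let $\nu_b(\cdot\mid z_{<b})$ be the conditional law of block $b$, and let $q^{(b)}$ be the product of the $q_j$ over that block. Multiplying the coordinatewise comparisons gives, for all histories $z_{<b}$ and $z'_{<b}$,
$$q^{(b)}\le e^W\nu_b(\cdot\mid z_{<b}),\qquad\nu_b(\cdot\mid z'_{<b})\le e^W\nu_b(\cdot\mid z_{<b}).\tag{5}$$

Take independent pairs $\omega_b=(Z_b^*,\zeta_b)$, with $Z_b^*\sim q^{(b)}$ and $\zeta_b$ uniform on $[0,1]$. Choose measurable maps $\phi_b$ with $\phi_b(z_{<b},\zeta_b)\sim\nu_b(\cdot\mid z_{<b})$. Recursively define finite sets of *random variables* by
$$\pi_b(Z_{<b})=\phi_b(Z_{<b},\zeta_b),\qquad V_b=\{Z_b^*\}\cup\{\pi_b(Z_{<b}):Z_{<b}\in V_1\times\dots\times V_{b-1}\}.$$
Every element of $V_b$ is a function of $\omega_{\le b}$.

Fix a word $Z\in\prod_bV_b$. Its set of departures is nonrandom. If it does not depart at $b$, then $Z_b$ has law $\nu_b(\cdot\mid Z_{<b})$ given $\omega_{<b}$. If it departs, this conditional law is at most $e^W\nu_b(\cdot\mid Z_{<b})$ by (5). Integrating out $\omega_B,\dots,\omega_1$ in turn shows that a word with at most $d$ departures has law at most $e^{dW}\nu$.

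Apply Lemma 3.1 to $F(Z)=g(Z)$, with values in $L^2$, at the word $Z^*$. This yields
$$\mathbb E\,g(Z^*)^2\le9^{(d+1)B}e^{dW}\,\mathbb E_\nu g^2\le\exp\Big(d\big(5\sqrt\Sigma+\max_j\lambda_j+4.4\big)\Big)\mathbb E_\nu g^2,$$
where we used $d+1\le2d$ and $B\le\sqrt\Sigma/2+1$.

Average over $T_L^*$ and combine with (4). Since $4.4+2\log(2e)<8$, integrating over $x$ and minimizing over $H$ proves the transfer inequality.

**Step 3: proof of (1).** The choice $H=[K]$ gives $\Gamma^G\le5\sqrt{K\lambda}$. If $N\lambda=0$, the choice $H=\emptyset$ gives $\Gamma^G\le\lambda$. Otherwise let $r=(N/\lambda)^{1/3}$, and let $H$ consist of the nodes with more than $r$ children. Then $|H|\le N/r$, so
$$\Gamma^G\le5\sqrt{N\lambda/r}+(r+1)\lambda=6(N\lambda^2)^{1/3}+\lambda.\qquad∎$$

## E Derivation of Theorem 3.4

We use the following rescaled form of [14, Theorem 3.3]. For $m$ i.i.d. points and a class of $[-C,C]$-valued functions, with probability at least $1-\delta'$, every function has mean at most its empirical mean plus $2\mathfrak R_m+C\sqrt{2\log(1/\delta')/m}$.

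Given $\hat\mu$, the points $(x_i,t_i)$ are i.i.d. from $Q$. Apply the bound with $\delta'=\delta/2$ to the functions $\mathcal L(\hat\mu,f)$. The loss has slope at most $2C$ in absolute value in its first argument, so Theorem 3.3 gives
$$|R(f)-\mathbb E_Q\mathcal L(\hat\mu,f)|\le2C\|\hat\mu-\mu\|_Q\le2C\sqrt\Lambda\,\|\hat\mu-\mu\|_P.$$
Hence (2) holds with probability at least $1-\delta/2$.

For $h\in\mathcal H$, let $Z_h=(h-Y)^2-(\mu-Y)^2$ and $v_h=\|h-\mu\|_P^2$. Then $\mathbb EZ_h=v_h$, $\mathbb EZ_h^2\le4v_h$ and $|Z_h-v_h|\le2$. By Bernstein's inequality, the sample mean satisfies
$$\Pr(\bar Z_h\le v_h/2)\le\exp(-3nv_h/104).$$
By a union bound, with probability at least $1-\delta/2$, every $h$ violating (3) has $\bar Z_h>v_h/2>2/n$. The member of $\mathcal H$ within $1/n$ of $\mu$ has $\bar Z_h\le2/n$. So the least-squares fit satisfies (3). ∎

## F From Norm Ratios to Sample Complexity

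**Lemma F.1.**

*(a) If $\|g\|_Q^2\le\Lambda'\|g\|_P^2$ for all binary designs and all $g$ of order $d$, then $n^*(\varepsilon)\le\lceil2(eK/d)^d\Lambda'/\varepsilon\rceil$.*

*(b) Let $\nu$ be admissible, and let $g(t)$ have order $d$ with $|g|\le1$ and $\mathbb E_Ug\ge\alpha>0$. Then for $\varepsilon\le\alpha^2/64$,*
$$n^*(\varepsilon)\ge\frac{\alpha^2}{171\,\varepsilon\,\mathbb E_\nu g^2}.$$
*Moreover, some binary design has a function of order $d$ whose squared norm ratio is at least $\alpha^2/\mathbb E_\nu g^2$.*

*Proof.* (a) The functions of order $d$ form a space of dimension $D\le2(eK/d)^d$. Let $(\chi_k)$ be an orthonormal basis of this space in $L^2(P)$, and set
$$\hat f=\sum_k\Big(\frac1n\sum_iY_i\chi_k(X_i,T_i)\Big)\chi_k.$$
Each coefficient is unbiased and has variance at most $1/n$. Hence $\mathbb E\|\hat f-\mu\|_Q^2\le\Lambda'D/n$.

(b) Let $T=XT'$, where $T'\sim\nu$ is independent of $X$. This is a binary design, and its target $Q$ is uniform. The function $g(xt)$ has the stated norm ratio.

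Put $\tau=2\sqrt\varepsilon/\alpha\le1/4$ and $\mu_\pm(x,t)=\frac12\pm\tau g(xt)$. Then $\|\mu_+-\mu_-\|_Q\ge4\sqrt\varepsilon$. Given an estimator with risk at most $\varepsilon$, choose the nearer of $\mu_\pm$. By Markov's inequality, this test errs with probability at most $1/4$ under each hypothesis.

The two sample laws therefore have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. The divergence per observation is at most
$$\mathbb E_P\frac{(\mu_+-\mu_-)^2}{\mu_-(1-\mu_-)}\le\frac{64}3\tau^2\,\mathbb E_\nu g^2.$$
So $n\ge3\alpha^2/(512\,\varepsilon\,\mathbb E_\nu g^2)$. ∎

## G Derivation of Theorem 4.1

Here $\eta\le1/4$, so $\lambda>1$; also $\eta\le e^{-\lambda}$. The upper bound follows from Theorem 3.3 and Lemma F.1(a). For the lower bound we use the Chernoff estimate
$$\Pr\big(\mathrm{Bin}(k,\eta)\ge k/2\big)\le\big(4\eta(1-\eta)\big)^{k/2}\le\eta^{k/10}.\tag{6}$$

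### G.1 Additive Outcomes

**Lemma G.1.** *There is a universal $c>0$ with the following property. For every integer $K\ge1$ and real $N\ge0$, there are an admissible $\nu$ and an affine $\ell$ with*
$$|\ell|\le1,\qquad\mathbb E_U\ell\ge\tfrac18,\qquad\mathbb E_\nu\ell^2\le e^{-c\Psi(K,N)}.$$

*Proof.* Let $A=\min\{\sqrt{K\lambda},(N\lambda^2)^{1/3}\}$, and let $C_0\ge16$ be a large universal constant.

Suppose first that $A\le C_0(\lambda+\log K)$. Take independent treatments with $\Pr(T_j=1)=\eta$, and set $\ell(t)=K^{-1}|\{j:t_j=1\}|-\eta$. Then $\mathbb E_U\ell\ge1/4$ and
$$\mathbb E_\nu\ell^2\le\eta/K\le e^{-\Psi/(1+C_0)}.$$

Now suppose $A>C_0(\lambda+\log K)$. Let $w$ be the largest power of two not exceeding $A/(2\lambda)$, and let $h=\lceil\lambda w\rceil$. Then
$$w\ge8,\qquad A/4\le\lambda w\le h\le2\lambda w\le A.$$

**The graph.** Use $h$ layers, each with $w$ *value* nodes and $w$ *memory* nodes. Join consecutive layers completely. This takes $2hw\le A^2/\lambda\le K$ nodes and at most $4hw^2\le A^3/\lambda^2\le N$ edges. Unused nodes are independent fair signs.

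**The mechanism.** Each node in a layer has an intended sign, determined by the previous layer. This sign is flipped independently with probability $\eta$. The resulting law is admissible.

Let $J=\mathbb Z\cap[-w/4,w/4]$. Assign to the elements of $J$ distinct rows of a $w\times w$ Hadamard matrix; any two rows differ in $w/2$ places. Layer $l$ receives an input $r_l\in J$, starting from $r_1=w/4$.

- Its memory nodes intend the row assigned to $r_l$.
- Its value nodes intend signs $u_1,\dots,u_w$ with $|(1-2\eta)\sum_iu_i+2r_l|\le1$. Such signs exist because $2|r_l|\le w/2\le(1-2\eta)w$.

Let $Z_l$ be the realized sum of the value nodes. Let $\hat r_l\in J$ have the row nearest to the realized memory nodes, with ties broken by a fixed rule. Set $r_{l+1}=2\hat r_l+Z_l$ if this lies in $J$, and $r_{l+1}=0$ otherwise. Thus $r_{l+1}$ is a function of layer $l$ alone.

**Failure probability.** Say that layer $l$ *fails* if $\hat r_l\ne r_l$ or $|Z_l-(1-2\eta)\sum_iu_i|>w/8$. Condition on the earlier layers. By (6), the first event has probability at most $w\eta^{w/20}$.

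By Hoeffding's inequality, the second event has probability at most $2e^{-w/128}$. If $\lambda\le9$, this is at most $2e^{-\lambda w/1200}$. If $\lambda>9$, then $\eta<1/32$, so the event requires more than $w/32$ flips. Its probability is then at most $(32e\eta)^{w/32}\le e^{-\lambda w/64}$.

In all cases, a layer fails with probability at most $(w+2)e^{-\lambda w/1200}$.

**The function.** Define
$$\ell=\frac1{2w}\Big(\frac w4+\sum_{l=1}^h2^{-l}Z_l\Big).$$
It is affine in the treatments, $|\ell|\le5/8$, and $\mathbb E_U\ell=1/8$.

If layer $l$ does not fail, then $|2r_l+Z_l|\le1+w/8\le w/4$, so $r_{l+1}=2r_l+Z_l$. If no layer fails, it follows that $\ell=2^{-h}r_{h+1}/(2w)$ and $|\ell|\le2^{-h}$. Therefore
$$\mathbb E_\nu\ell^2\le4^{-A/4}+A^2e^{-A/4800}\le e^{-A/10^4},$$
provided $C_0$ is large enough. Finally, $\Psi\le2A$. ∎

### G.2 Higher-Order Outcomes

Let $\Psi'=\Psi(K/d,N/d)$. By Lemma F.1(b), it suffices to find an admissible $\nu$ and a function $g$ of order $d$ with
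$$|g|\le1,\qquad\mathbb E_Ug\ge\tfrac1{128},\qquad\mathbb E_\nu g^2\le e^{-c'd\Psi'},$$
for a universal $c'>0$. For $d=1$ this is Lemma G.1. Let $d\ge2$.

**Case $c\Psi'<256$.** Take independent treatments with $\Pr(T_j=1)=\eta$, and let $g=\mathbf 1\{\sum_{j\le d}t_j\ge0\}$. Then $\mathbb E_Ug\ge1/2$. By (6), $\mathbb E_\nu g^2\le e^{-d/10}\le e^{-cd\Psi'/2560}$.

**Case $c\Psi'\ge256$.** Take $k=\lfloor d/2\rfloor\ge d/3$ independent copies of the design in Lemma G.1. Give each copy $\lfloor K/k\rfloor\ge K/d$ nodes and at most $N/d$ edges, and let unused nodes be fair signs. With $\ell_i$ the function of copy $i$, set
$$g=\sum_{I\subseteq[k],\ |I|\ge k/128}\ \prod_{i\in I}\ell_i^2\prod_{i\notin I}(1-\ell_i^2).$$
This function has order $2k\le d$ and takes values in $[0,1]$.

By independence, $\mathbb E_Ug=\Pr(\mathrm{Bin}(k,p)\ge k/128)$, where $p=\mathbb E_U\ell_1^2\ge1/64$. Since $\mathrm{Bin}(k,p)/k$ has mean $p$ and is at most one, this probability is at least $p-1/128\ge1/128$. Under $\nu$,
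$$\mathbb E_\nu g^2\le\mathbb E_\nu g\le2^ke^{-c\Psi'k/128}\le e^{-cd\Psi'/768}.\qquad∎$$

## H Derivation of Theorem 4.2

Constants in this appendix may depend on $\eta$. Let $\xi_1,\xi_2,\dots$ be i.i.d. signs with $\Pr(\xi_j=1)=\eta$, and put
$$\psi(b)=\log\mathbb Ee^{b\xi_1}=\log\frac{\cosh(b-\lambda/2)}{\cosh(\lambda/2)}.$$
Then $\psi'(b)=\tanh(b-\lambda/2)$ and $\psi(0)=\psi(\lambda)=0$. The function $\psi$ is negative exactly on $(0,\lambda)$, and
$$\gamma=\int_0^\infty(-\psi(b))_+\,\frac{db}b.$$

The theorem follows from Lemma F.1 and the next two lemmas. Lemma H.1 is applied conditionally on each value of $X$.

### H.1 Upper Bound

**Lemma H.1.** *For every admissible $\nu$ and every affine $g$,*
$$\|g\|_\infty^2\le\exp\big(2\sqrt{\gamma K}+O(K^{1/4})\big)\,\mathbb E_\nu g^2.$$

*Proof.* Write $g=a_0+\sum_{j\ge1}a_jt_j$. After flipping coordinates, assume $a_j\ge0$ for $j\ge1$. If $|a_0|\ge2\sum_{j\ge1}a_j$, then $|g|\ge\|g\|_\infty/3$ everywhere and we are done. Otherwise, scale so that $\max_{j\ge1}a_j=1$. Then $\|g\|_\infty\le3K$, and it remains to bound $L=-\log\mathbb E_\nu g^2$.

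**Comparison with independent signs.** Fix an index $k$. Let $\varsigma$ be the sign of $a_0+\sum_{j<k}a_jT_j$, taking the sign of zero to be $1$. For $j\ge k$, the conditional probability that $\varsigma T_j=1$ given the past is at least $\eta$. We can therefore couple so that $\varsigma T_j\ge\xi_j$ for all $j\ge k$. For $z>0$ this gives
$$\nu(|g|\ge z)\ge\eta\,\Pr\Big(a_k+\sum_{j>k}a_j\xi_j\ge z\Big).\tag{7}$$

**One scale.** For $\theta>0$, put $b_j=\theta a_j$ and
$$I(\theta)=\sum_{j\ge1}(-\psi(b_j))_+,\qquad V(\theta)=\sum_{j\ge1}b_j^2\psi''(b_j),\qquad A_k=\sum_{j\ge k}b_j\psi'(b_j).$$
Both $b(1-\psi'(b))$ and $b^2\psi''(b)$ are bounded on $[0,\infty)$. Hence $A_1\ge\theta-O(K)$ and $V=O(K)$. For a suitable constant $C_1$, every $\theta\ge C_1K$ therefore has $A_1\ge1+2\sqrt V$.

For such $\theta$, let $k$ be the largest index with $A_k\ge1+2\sqrt V$, and let $Z=\sum_{j>k}b_j\xi_j$. Tilt the law of $(\xi_j)_{j>k}$ by the density $\exp(Z-\sum_{j>k}\psi(b_j))$. Under the tilted law, $Z$ has mean $A_{k+1}$ (with $A_{K+1}=0$) and variance at most $V$. By Chebyshev's inequality, the event $|Z-A_{k+1}|\le2\sqrt V$ has tilted probability at least $3/4$.

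On this event,
$$b_k+Z\ge A_k-2\sqrt V\ge1,\qquad Z\le A_{k+1}+2\sqrt V\le1+4\sqrt V.$$
Its untilted probability is thus at least $\frac34e^{-1-4\sqrt V-I}$. Applying (7) with $z=1/\theta$ gives
$$e^{-L}\ge\tfrac34\eta\,\theta^{-2}e^{-1-4\sqrt V-I}.$$
Write $\theta=e^s$. For a constant $C_2$ and all $s\ge s_0:=\log(C_1K)$, we obtain
$$L-C_2-2s\le I(e^s)+4\sqrt{V(e^s)}.\tag{8}$$

**Averaging over scales.** Substituting $b=e^sa_j$ in each term with $a_j>0$ gives
$$\int_{\mathbb R}I(e^s)\,ds\le\gamma K,\qquad\int_{\mathbb R}V(e^s)\,ds\le K\int_0^\infty b\,\psi''(b)\,db=O(K).$$
Let $u=(L-C_2)/2-s_0$. If $u\le0$, then $L=O(1+\log K)$. Otherwise integrate (8) over $[s_0,s_0+u]$. The left side integrates to $u^2$, and Cauchy–Schwarz gives
$$u^2\le\gamma K+O(\sqrt{Ku}).$$
This first implies $u=O(\sqrt K)$, and then $u^2\le\gamma K+O(K^{3/4})$. Hence $L\le2\sqrt{\gamma K}+O(K^{1/4})$. ∎

### H.2 Lower Bound

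**Lemma H.2.** *There is $\alpha>0$ such that, for all large $K$, some admissible $\nu$ on the complete DAG and some affine $g$ satisfy*
$$|g|\le1,\qquad\mathbb E_Ug\ge\alpha,\qquad\mathbb E_\nu g^2=O\big(e^{-2\sqrt{\gamma K}}\big).$$

*Proof.* Let $\beta=-\psi(\lambda/2)>0$, $K_0=\lceil4\sqrt{\gamma K}/\beta\rceil$ and $K'=K-K_0$. Define
$$a_j=\exp\sqrt{\gamma\min\{K-j,K'\}},\qquad a=e^{\sqrt{\gamma K'}},\qquad S_0=\frac{\beta K_0a}\lambda,\qquad S_j=S_{j-1}+a_jT_j.$$
The first $K_0$ weights equal $a$, and the rest are smaller.

Assign $T_j=\mathrm{sign}(S_{j-1})\,\xi_j$, with $\mathrm{sign}(0)=1$. Every propensity is $\eta$ or $1-\eta$. Moreover, $|S_j|\le\max\{|S_{j-1}|+a_j\xi_j,\ a_j\}$. Iterating gives $|S_K|\le\max_{0\le k\le K}W_k$, where
$$W_0=S_0+\sum_{j\ge1}a_j\xi_j,\qquad W_k=a_k+\sum_{j>k}a_j\xi_j\quad(k\ge1).$$
We show that $\mathbb E(W_k)_+^2=O(1)$ uniformly in $k$, using $z_+^2\le\theta^{-2}e^{\theta z}$ for $\theta>0$.

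**Case $k=0$.** Take $\theta=\lambda/(2a)$. All terms $\psi(\theta a_j)$ are nonpositive, and the first $K_0$ equal $-\beta$. Also $\theta S_0=\beta K_0/2$. Hence
$$\mathbb E(W_0)_+^2\le4\lambda^{-2}a^2e^{-\beta K_0/2}\le4\lambda^{-2}.$$

**Case $k\ge K_0$.** Put $r=K-k$ and $v=\sqrt{\gamma r}$, so that $a_k=e^v$. For $u\ge0$, let $\varphi(u)=-\psi(\lambda e^{-u})$. This function is unimodal, satisfies $0\le\varphi(u)\le\lambda e^{-u}$, and has integral $\gamma$. Taking $\theta=\lambda/a_k$ gives
$$\mathbb E(W_k)_+^2\le\lambda^{-2}e^\lambda\exp\Big(2v-\sum_{i=0}^{r-1}\varphi\big(v-\sqrt{\gamma i}\big)\Big).$$
As a function of real $i\in[0,r]$, the summand has total variation at most $2\lambda$. So the sum is within $2\lambda$ of
$$\int_0^r\varphi(v-\sqrt{\gamma i})\,di=\frac2\gamma\int_0^v\varphi(u)(v-u)\,du\ \ge\ \frac2\gamma\int_0^\infty\varphi(u)(v-u)\,du\ \ge\ 2v-\frac{2\lambda}\gamma.$$
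Thus $\mathbb E(W_k)_+^2=O(1)$.

**Case $1\le k<K_0$.** Take $\theta=\lambda/a$. Compared with $k=K_0$, the additional factors equal $e^{\psi(\lambda)}=1$, so the same bound holds.

Summing over $k$ gives $\mathbb E_\nu S_K^2=O(K)$. Furthermore,
$$\sum_ja_j\le K_0a+\int_0^{K'}e^{\sqrt{\gamma i}}\,di=O(a\sqrt K),\qquad S_0=\Theta(a\sqrt K).$$
Set $g=S_K/(S_0+\sum_ja_j)$. Then $|g|\le1$, the mean $\mathbb E_Ug$ is bounded below by a positive constant, and $\mathbb E_\nu g^2=O(a^{-2})$. Since $K_0=O(\sqrt K)$, we have $\log a=\sqrt{\gamma K}-O(1)$. ∎

## I Derivation of Proposition 4.3

Use no covariates. Let $T_1$ be a fair sign, and write $S_j=T_1+\dots+T_j$. Given the past, set $T_{j+1}=-S_j$ with probability $1-1/M$. Otherwise set $T_{j+1}=-S_j'$, where $S'_j$ is an independent copy of $S_j$.

The marginal $q_{j+1}$ is the law of $-S_j$. Every conditional law of $T_{j+1}$ dominates $q_{j+1}/M$, so $M_{j+1}\le M$. All the $S_j$ have mean zero, and
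$$\mathbb E_PS_{j+1}^2=\frac1M\,\mathbb E(S_j-S_j')^2=\frac2M\,\mathbb E_PS_j^2.$$
For $g=S_K$, this gives $\|g\|_P^2=(2/M)^{K-1}$. Under $Q$ the treatments are independent, so $\|g\|_Q^2\ge\mathrm{Var}(T_1)=1$. ∎
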